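# Optimal Learning Times of Natural Gradient Descent for Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of examples that on-line natural gradient descent needs to train a soft committee machine with $K$ hidden units is determined, optimally over all learning rate schedules, in the limit of large input dimension. Rattray and Saad found numerically that this time grows as $K^2$. We prove that in their equations it grows only linearly in $K$ at fixed initial overlap $x_0$, and as $K^{5/2}\log(1/x_0)$, with an explicit prefactor, when $x_0\to0$ first. A single rescaling of the weights shortens the second time by a factor of order $\sqrt K$. We show that the resulting time, including its prefactor, cannot be improved by any rule whose step along the input is linear in the output error. A version of this lower bound holds with no symmetry ansatz.

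## I. Introduction

A two-layer network trained on-line spends most of its examples on a plateau, where the hidden units have not yet specialized [1]. Natural gradient descent (NGD) [2] was expected to shorten this phase. Rattray and Saad [3], following joint work with Amari [4], derived order parameter equations for NGD in a soft committee machine. They reduced these to four variables by a site-symmetric ansatz and optimized the learning rate numerically by the method of [5]. Their main conclusion about the transient was that the learning time scales as $K^2$. For comparison, West and Saad [6] had found $K^{8/3}$ for gradient descent and $K^{5/2}$ for adaptive back-propagation.

To our knowledge the $K^2$ law has been neither proved nor revised. NGD with correlated teacher units was studied in [7], and optimal control of order parameter equations has been developed further in [8]. Rigorous bounds polynomial in the width are known for stochastic gradient descent with activations that have no linear component [9]. For width proportional to the input dimension, specialization times have been estimated by a closure approximation [10]. Work on batch learning in committees of sign units suggests that $K^2$ is also the scale on which message passing specializes [11]. None of these results gives the optimal time of NGD.

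Here we determine that time as a function of both the width and the initial overlap (Theorem 1). We then prove a lower bound for a large class of on-line rules (Theorem 2), and attain it with NGD and one rescaling (Theorem 3).

Two ideas come from earlier work. Optimizing an update by completing a square, and matching the student norm to its overlap with the teacher, are due to Kinouchi and Caticha [12]; see [13] for multilayer networks. Bounding all schedules at once by a verification function is standard in optimal control.

## II. Natural gradient descent

Inputs are $\xi\sim\mathcal N(0,I_N)$. The student and teacher are
$$f=\sum_{i=1}^K g(h_i),\quad h_i=J_i\cdot\xi,\qquad f_*=\sum_{n=1}^K g(y_n),\quad y_n=B_n\cdot\xi,$$
with $B_n\cdot B_m=T\delta_{nm}$. Labels carry independent centered Gaussian noise $\chi$ of variance $\sigma^2\ge0$. With $\Delta=f_*-f$, the NGD update is
$$J\leftarrow J+\frac\eta N\,\mathcal F^{-1}(\Delta+\chi)\nabla_Jf,\qquad \mathcal F=\mathbb E[\nabla_Jf\,\nabla_Jf^{\mathsf T}].$$

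We take $g(u)=\sqrt{\pi/2}\,\mathrm{erf}(u/\sqrt2)$, so that $g'(u)=e^{-u^2/2}$. Rescaling outputs and noise together does not change NGD, and the generalization error of [3] is $\epsilon_g=\mathbb E\Delta^2/\pi$. Throughout,
$$\kappa(u)=\arcsin u,\qquad \tilde\kappa(u)=\kappa(u)-u,\qquad b=\frac T{1+T},\qquad \nu=\tilde\kappa(b).$$

## III. Statistical mechanics framework

Time $\alpha$ is the number of examples divided by $N$. As $N\to\infty$, the overlaps $Q_{ij}=J_i\cdot J_j$ and $R_{in}=J_i\cdot B_n$ follow the equations of [3], which have two parts. The *drift* is $\eta$ times the motion induced by natural gradient flow. The *fluctuation term* adds $\eta^2(\theta\upsilon\theta)_{ij}$ to $dQ_{ij}/d\alpha$, where
$$(\theta^{-1})_{ij}=\mathbb E[g'(h_i)g'(h_j)],\qquad \upsilon_{ij}=\mathbb E[g'(h_i)g'(h_j)(\Delta^2+\sigma^2)].\tag1$$
All our theorems concern order parameter equations of this kind.

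A *schedule* is a locally bounded measurable function $\eta(\alpha)\ge0$. The *learning time* is the first $\alpha$ at which $\epsilon_g\le\varepsilon K$, for a fixed $0<\varepsilon<\nu/2\pi$. This includes the choice $T=1$, $\varepsilon=10^{-4}$ of [3].

We take $K$ large. Constants in $O$, $\lesssim$ and $\asymp$ may depend on $T,\sigma^2,\varepsilon$, on $Q_0$ below, and on any bounds assumed explicitly. They never depend on $K$, the initial overlap or the schedule.

## IV. Generic results for a symmetric system

In a site-symmetric state, $Q_{ij}$ equals $Q$ on the diagonal and $C$ off it. Likewise $R_{in}$ equals $R$ on the diagonal and $S$ off it. Specialization is measured by the cosine
$$x=\frac{R-S}{\sqrt{T(Q-C)}}.$$
We start from $Q=Q_0$, $C=S=0$ and $x=x_0>0$, with $Q_0>0$ fixed. These are the initial conditions of [3], without the brief gradient descent stage used there. A random initialization corresponds to $x_0$ of order $N^{-1/2}$.

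### A. Globally optimal performance

**Theorem 1.** *Let $\alpha^*$ be the infimum of the learning time of NGD over all schedules, and put $\ell=\log(K^{-3/4}/x_0)$. For large $K$ and all $0<x_0\le1/4$,*
$$\alpha^*\asymp\begin{cases}K/x_0^2,& x_0\ge K^{-3/4},\\ K^{5/2}(1+\ell),& x_0\le K^{-3/4}.\end{cases}$$
*If $K\to\infty$ and $\ell\to\infty$, then*
$$\alpha^*=(1+o(1))\,\frac{9\nu}{4\sqrt2\,b^3}\,K^{5/2}\,\ell .$$

The proof is in Appendices A–C. For $T=1$ the prefactor is about $0.30$.

At fixed $x_0$, as in the computations of [3], the theorem improves $K^2$ to $K$. If $x_0\to0$ first, no schedule achieves $K^2$. For $x_0=10^{-3}$ the two regimes meet near $K=10^4$, and this crossover is a plausible origin of the fitted exponent.

The mechanism involves the spread $z=(Q-C)/(1+Q)$ of the student units. On the plateau, the best instantaneous growth rate of $\log x$ is approximately $b^4/[\nu K^3(z+2b/K)]$, so a small spread is favorable. However, fluctuations increase $z$, and the drift reduces it only at a rate of order $\eta$. The best sustainable value turns out to be $z=b\sqrt{2/K}$, which gives the exponent $5/2$.

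### B. Optimal error-driven learning

Call a rule *error-driven* if its update is
$$J_i\leftarrow J_i+\frac1N\Big[\psi_i(h)(\Delta+\chi)\,\xi+\sum_j\Omega_{ij}J_j\Big].\tag2$$
Here $\psi_i$ is any square-integrable function of the student fields, and the $\Omega_{ij}$ are any square-integrable, example-dependent coefficients. Both may depend on $\alpha$ and on the order parameters. The student may have any number of hidden units, and its weight vectors may be recombined by an invertible matrix at isolated times. Gradient descent, NGD, adaptive back-propagation and their versions with weight decay all have this form.

Let $\bar B$ and $\bar J$ be the mean teacher and student vectors. We assume that $\bar B,J_1,J_2,\dots$ stay linearly independent, and let $P$ project onto their span. Put
$$e_n=|P(B_n-\bar B)|/\sqrt T,\qquad X=\sum_ne_n^2 .$$
For $K$ independent Gaussian initial vectors, $X$ is of order $K^2/N$. In a site-symmetric state, $X=(K-1)x^2$.

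**Theorem 2.** *Let $K\to\infty$ and let the initial value $X_0$ tend to zero. With no symmetry assumed, every error-driven rule has learning time at least*
$$(1-o(1))\,\frac\nu{b^3}K^2\log\Big(1+\frac2{KX_0}\Big).$$
*For site-symmetric trajectories the same statement holds with $x_0^2$ in place of $X_0$.*

**Theorem 3.** *Let $K\to\infty$ and $x_0\to0$. Run NGD from the initial state of Theorem 1, allowing one rescaling $J_i\leftarrow\vartheta_+\bar J+\vartheta(J_i-\bar J)$. For a suitable schedule and suitable $\vartheta_+,\vartheta>0$, the learning time is*
$$(1+o(1))\,\frac\nu{b^3}K^2\log\Big(1+\frac2{Kx_0^2}\Big).$$

The proofs are in Appendix D. The rescaling sets $z=bx^2$, and NGD then maintains this relation by itself. When $\log(1/x_0)\gg\log K$, the gain over optimally scheduled NGD is a factor $(1+o(1))\,9\sqrt K/(8\sqrt2)$.

## V. Conclusion

The optimal learning time of NGD crosses over from $K^{5/2}\log(1/x_0)$ to $K/x_0^2$. A $K^2$ law holds once the spread of the hidden units is reduced, and it is then optimal among error-driven rules.

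Theorems 1 and 3 use the site-symmetric equations, and their schedules use knowledge of the order parameters, as do those of [3]. We have not proved finite-$N$ versions. Rules nonlinear in the error, such as that of [13], lie outside Theorem 2.

## Appendix A: Inverting the Fisher information matrix

Put $v_i=J_i/\sqrt{1+Q}$ and $u_n=B_n/\sqrt{1+T}$. The standard Gaussian integrals [1] give
$$\mathbb E[g(h_i)g(y_n)]=\kappa(v_i\cdot u_n),\qquad \mathbb E[g'(h_i)g'(h_j)]=\frac{\kappa'(v_i\cdot v_j)}{1+Q},$$
and similarly for other pairs. The linear Hermite component of $g(h_i)$ is $v_i\cdot\xi$.

Split $v_i=m+w_i$ and $u_n=\bar u+c_n$ into means and deviations. By symmetry, both means are orthogonal to all deviations. Define $\mu,s,z,r$ by
$$|m|^2=\mu,\quad m\cdot\bar u=s,\quad w_i\cdot w_j=z(\delta_{ij}-\tfrac1K),\quad w_i\cdot c_n=r(\delta_{in}-\tfrac1K).$$
Then $r=x\sqrt{bz}$ and $s^2\le b\mu/K$. We abbreviate
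$$k=1-\tfrac1K,\quad k'=1-\tfrac2K,\quad \bar s=Ks,\quad \bar\mu=K\mu,\quad \delta=K|m-\bar u|^2=\bar\mu-2\bar s+b.$$
Note that $|\bar s-b|\le\sqrt{b\delta}$.

The diagonal and off-diagonal values of $v_i\cdot v_j$ are $A=\mu+kz$ and $D=\mu-z/K$. Those of $v_i\cdot u_n$ are $\rho_1=s+kr$ and $\rho_2=s-r/K$. Set
$$\begin{aligned}a&=\kappa'(A)-\kappa'(D),& a_+&=a+K\kappa'(D),& H&=\kappa''(A)-\kappa''(D),\\ \beta&=\kappa'(\rho_1)-\kappa'(\rho_2),& \beta_+&=\beta+K\kappa'(\rho_2),& H_0&=k\kappa''(A)+\kappa''(D)/K.\end{aligned}$$

Natural gradient flow does not depend on the parametrization. In the coordinates $v_i$ it solves
$$\sum_j\big[\kappa'(v_i\!\cdot\! v_j)\dot v_j+\kappa''(v_i\!\cdot\! v_j)(v_i\!\cdot\!\dot v_j)v_j\big]=\sum_n\kappa'(v_i\!\cdot\! u_n)u_n-\sum_j\kappa'(v_i\!\cdot\! v_j)v_j .$$
For $\mu,z>0$ the functions $g'(h_i)\xi_j$ are linearly independent, so the solution is unique. Try
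$$\dot m=\lambda_+m+\frac{\beta_+}{a_+}\Big(\bar u-\frac s\mu m\Big),\qquad \dot w_i=\lambda w_i+\frac\beta a\Big(c_i-\frac rzw_i\Big).\tag{A1}$$
The vectors in parentheses are orthogonal to every $v_j$. Comparing coefficients of $w_i$ gives (A2) below. Subtracting that equation from the one for $m$ gives (A3):
$$(a+zH_0)\lambda=r\beta/z-a-\mu H\lambda_+,\tag{A2}$$
$$a_+\lambda_+=s\beta_+/\mu-K\kappa'(D)-r\beta/z-K\kappa''(D)\mu\lambda_++(a+z\kappa''(D))\lambda.\tag{A3}$$

We will have $s,r>0$ throughout. Since $\kappa'(u)$ is a convex function of $u^2$ with initial slope $1/2$,
$$a\ge\tfrac12z(2\mu+k'z)\asymp zA,\qquad \beta\ge\tfrac12r(2s+k'r).\tag{A4}$$
These are equalities up to factors $1+O(A^2)$ and $1+O(\rho_1^2)$, the first provided $A$ stays away from 1. Also $H_0\ge\kappa''(A)/2\ge A/2$, $0\le H\le2\kappa''(A)$ and $a_+\ge\max(K,\kappa'(A))$.

**Lemma 1.** *If $\bar\mu\le L$ for a fixed $L$, the flow satisfies*
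$$\dot{\bar s}=\frac K{a_+}\big(b-\bar s+O(K^{-1})\big),\qquad \dot{\bar\mu}=\frac{2K}{a_+}\big(\bar s-\bar\mu+O(K^{-1})\big),$$
$$\lambda=\frac{r\beta/z-a}{a+zH_0}+O\Big(\frac{s+\mu}A\Big).$$

*Proof.* Here $s,D,\rho_2=O(1/K)$, $\beta_+=K+O(1)$ and $r\beta/z=O(1)$. Let $q=(a+z\kappa''(D))/(a+zH_0)$, so that $|q|\le2$.

We claim that $|q|a\lesssim1$ and $|q|H\lesssim a_+$. This is clear for $A\le1/2$. For $A>1/2$ we have $z\ge1/4$, hence $|q|\lesssim\kappa'(A)/\kappa''(A)$, and the claim follows from $\kappa'(A)^2\lesssim\kappa''(A)$.

Inserting (A2) in (A3) now gives
$$a_+\lambda_+=K(s/\mu-1)+O(1+s/\mu).$$
By (A1), $\dot\mu=2\mu\lambda_+$ and $\dot s=\lambda_+s+(\beta_+/a_+)(b/K-s^2/\mu)$, which yields the first two formulas.

Finally $\mu|\lambda_+|\lesssim s+\mu$. Also $H/(zH_0)\lesssim1/A$, because $H\lesssim z$ if $A\le1/2$ and $H\le4H_0$ always. The third formula follows from (A2). ∎

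In particular, suppose $\bar\mu\le L$, $z\gtrsim K^{-1/2}$ and $z$ stays away from 1. Then
$$a=(1+o(1))\tilde\kappa'(z)\asymp z^2,\qquad \lambda=(1+o(1))\frac{r\beta/z-a}{\tilde\kappa'(z)+z\kappa''(z)}+o(1).\tag{A5}$$
If also $x\le K^{-3/4}$, the term $r\beta/z$ contributes $o(1)$ to $\lambda$. Then $\lambda$ is bounded above by a negative constant, and $\lambda=-1/3+o(1)$ when $z\to0$.

## Appendix B: Equations of motion

### 1. Fluctuation terms

Let $V_{ij}$ be the mean of $\Delta^2+\sigma^2$ under the input law reweighted by $g'(h_i)g'(h_j)$. Define $V$ and $V_+$ by
$$aV=\kappa'(A)V_{11}-\kappa'(D)V_{12},\qquad a_+V_+=\kappa'(A)V_{11}+(K-1)\kappa'(D)V_{12}.$$
Diagonalizing (1) shows that fluctuations increase $\log(Q-C)$ at rate $\eta\omega$ and $\log(Q+(K-1)C)$ at rate $\eta\omega_+$, where
$$\omega=\frac{\eta V}{az},\qquad \omega_+=\frac{\eta V_+}{a_+\bar\mu}.$$
They leave $R$ and $S$ unchanged, and increase $\log(1+Q)$ at rate $\eta(kz\omega+\mu\omega_+)$.

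Let $dt=\eta\,d\alpha$, let a prime on a state variable denote $d/dt$, and put $\Gamma=b\beta/(ra)$. With (A1), the exact equations are
$$\begin{aligned}(\log x)'&=(1-x^2)\Gamma-\omega/2,\\ (\log z)'&=2\lambda+(1-kz)\omega-\mu\omega_+,\\ (\log\mu)'&=2\lambda_++(1-\mu)\omega_+-kz\omega,\\ s'&=\lambda_+s+(\beta_+/a_+)(b/K-s^2/\mu)-s(kz\omega+\mu\omega_+)/2 .\end{aligned}\tag{B1}$$
They preserve $x,s>0$. Since $|\Delta|\lesssim K$, we have $V_+\lesssim K^2$, and so
$$\bar\mu\omega_+\lesssim K\eta.\tag{B2}$$

Let $\|\cdot\|$ be the Gaussian $L^2$ norm. Let $\|\cdot\|_W$ be the $L^2$ norm under the input law reweighted by $W=(g'(h_1)-g'(h_2))^2$. Then $V=\sigma^2+\|\Delta\|_W^2$.

**Lemma 2.** *Uniformly in the state, $\|e\cdot\xi\|_W\lesssim|e|$ for every vector $e$. If $U$ has Hessian of operator norm at most $M$ and $\mathbb E\nabla U=0$, then $\|U\|_W=\|U\|+O(M)$.*

*Proof.* The variables $p_\pm=(h_1\pm h_2)/2$ are independent, and $W=4e^{-p_+^2-p_-^2}\sinh^2(p_+p_-)$. Integrating out $p_-$ leaves a weight proportional to
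$$e^{-p_+^2}\big(e^{qp_+^2}-1\big)=p_+^2\int_0^qe^{-(1-u)p_+^2}\,du,\qquad q=\frac{2\,\mathrm{Var}\,p_-}{1+2\,\mathrm{Var}\,p_-}<1 .$$
So the reweighted law of $p_+$ is a mixture of $p_+^2$-weighted Gaussians of smaller variance. Its fourth moment is at most $15(\mathrm{Var}\,p_+)^2$, and the same holds for $p_-$.

Hence the component of $\xi$ in the plane $E=\mathrm{span}(J_1,J_2)$ has bounded fourth moment under the reweighted law. The other components are unaffected. This proves the first claim.

For the second, take $\xi$ standard and replace its component in $E$ by an independent reweighted one. This adds a vector $d\in E$ with bounded fourth moment, and
$$|U(\xi+d)-U(\xi)|\le|d|\,|\nabla_EU(\xi)|+M|d|^2/2 .$$
Both components of $\nabla_EU$ are centered and $M$-Lipschitz. By Gaussian concentration their $L^4$ norms are $O(M)$, and Hölder's inequality finishes the proof. ∎

**Lemma 3.** *In every site-symmetric state,*
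$$V\ge K\nu(1-x^6)-O(\sqrt K),\qquad \pi\epsilon_g\ge K\nu(1-x^6)-O(1).$$
*If $\bar\mu\le L$, then*
$$\pi\epsilon_g=K\big(\delta+\nu-2\tilde\kappa(\rho_1)+\tilde\kappa(A)\big)+O(1/K).$$
*If also $A$ stays away from 1, then $V\le K\big(\nu+O(\sqrt\delta+A^3+K^{-1/2})\big)$.*

*Proof.* Let $U=f_*-\mathbb E[f_*\mid P\xi]$. Both $f$ and $W$ are functions of $P\xi$, so $\|\Delta\|\ge\|U\|$ and $\|\Delta\|_W\ge\|U\|_W$. The Hessian of $U$ is bounded by $2T$, and $\mathbb E\nabla U=(I-P)K\bar u=0$.

We have $Pu_n=\bar u+(r/z)w_n$, so $Pu_n\cdot Pu_m=bx^2\delta_{nm}+b(1-x^2)/K$. Therefore
$$\|U\|^2=K\nu-\sum_{n,m}\tilde\kappa(Pu_n\cdot Pu_m)=K\big(\nu-\tilde\kappa(bx^2)\big)+O(1).$$
Since $\tilde\kappa(bx^2)\le x^6\nu$, Lemma 2 gives the lower bounds.

Next write $\Delta=K(\bar u-m)\cdot\xi+\tilde\Delta$. The linear part has squared norm $K\delta$. The remainder is orthogonal to it, with
$$\|\tilde\Delta\|^2=K\big(\nu-2\tilde\kappa(\rho_1)+\tilde\kappa(A)\big)+O(1/K).$$
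Its Hessian is bounded by $T+(1+Q)\max(z,\bar\mu)$. Apply Lemma 2 to both parts. ∎

### 2. Bounds valid for every schedule

**Lemma 4.** *There is a constant $L\ge8$ with the following property. If $\bar\mu\le L$ initially, then for every schedule, as long as $x\le1/2$,*
$$\bar\mu\le L,\qquad \bar s\le\max\{\bar s(0),\,b+O(1/K)\}.$$

*Proof.* We show that $\bar\mu'\le0$ whenever $L\le\bar\mu\le2L$. The drift is negative by Lemma 1, since $\bar s\le\sqrt{b\bar\mu}\le\bar\mu/2$. By (B1), the fluctuation term is at most $\eta(V_+/a_+-k\bar\mu V/a)$.

If $A\le0.9$, then $V_+/a_+\lesssim K$ and $V/a\gtrsim K$, with constants independent of $L$. So this term is negative for large $L$.

Let $A>0.9$. Under the weights defining $V_{11}$ and $V_{12}$, the input is centered Gaussian with covariance $\Sigma\le I$, equal to the identity on $E^\perp$. For $i\ge3$, the projection of $v_i$ on $E$ has length $O(|D|)$. Hence, for distinct $i,j\ge3$,
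$$\mathbb E_\Sigma[g(h_i)g(h_j)]=\kappa\Big(\frac{v_i^{\mathsf T}\Sigma v_j}{1-A+v_i^{\mathsf T}\Sigma v_i}\Big)=D+O(D^2).$$
The other $O(K)$ pairs each contribute $O(1)$, so $\mathbb E_\Sigma f^2=K(\bar\mu+O(1))$. The teacher is odd and $\sqrt{KT}$-Lipschitz, so $\mathbb E_\Sigma f_*^2\le KT$ by the Poincaré inequality.

Taking first $L$ and then $K$ large, both $V_{11}$ and $V_{12}$ lie between $0.9K\bar\mu$ and $1.1K\bar\mu$. As $\kappa'(D)\le\kappa'(A)/2$, we obtain $V\ge V_{11}-V_{12}/2\ge V_+/4$. Since $a\le a_+$ and $k\bar\mu\ge4$, the fluctuation term is again nonpositive.

The bound on $\bar s$ follows from Lemma 1, because fluctuations only decrease $s$. ∎

## Appendix C: Proof of Theorem 1

Put
$$z_*=b\sqrt{2/K},\qquad \zeta=z/z_*,\qquad \Lambda=\frac{2z_*^3}{9K\nu}=\frac{4\sqrt2\,b^3}{9\nu}K^{-5/2}.$$
Initially $z=\bar\mu=z_0:=Q_0/(1+Q_0)$ and $\bar s=x_0\sqrt{bz_0}$.

### 1. Lower bound

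By Lemma 3, the target error cannot be reached while $x\le1/2$. In that range Lemma 4 applies and $V\gtrsim K$. Define
$$p(\zeta)=\max\Big(0,\frac3{2\zeta^2}-1\Big),\qquad \Phi=\log x+\int_z^1p(u/z_*)\frac{du}u .$$
Then $\Phi\ge\log x$, with equality at the start.

Where $p>0$ we have $z=O(K^{-1/2})$, and (B2) gives $\mu\omega_+=o(\omega)$. With $\lambda_-=\max(-\lambda,0)$, Eq. (B1) yields
$$\frac{d\Phi}{d\alpha}\le\eta(\Gamma+2p\lambda_-)-(1-o(1))\,\eta^2\frac{(1+2p)V}{2az}\le(1+o(1))\frac{az(\Gamma+2p\lambda_-)^2}{2(1+2p)V}.\tag{C1}$$
The right side does not involve $\eta$. We estimate it in two ways.

*A uniform estimate.* By (A4), $\beta/r\lesssim K^{-1}+x\sqrt z$ and $a\gtrsim z^2$. So the term in $\Gamma^2$ is
$$\lesssim\frac{K^{-2}z^{-1}+x^2}{(1+2p)K}.$$
Where $p>0$, we have $1+2p\asymp1/(Kz^2)$ and $a\asymp zA$. Lemma 1 and $s\le\sqrt{A/K}$ give $\lambda_-^2\lesssim1+1/(KA)$. So the term in $\lambda_-^2$ is $\lesssim(A+1/K)/K^2\lesssim(z+1/K)/K^2$. Altogether,
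$$\frac{d\Phi}{d\alpha}\lesssim K^{-5/2}\min(\zeta,\zeta^{-1})+K^{-3}+\frac{x^2}K.\tag{C2}$$

Let $x_1=\max(x_0,K^{-3/4})$. Until $x$ reaches $2x_1$, the right side is $O(x_1^2/K)$. Thus $\alpha^*\gtrsim(K/x_1^2)\log(2x_1/x_0)$, which is the required order in both regimes.

*A sharp estimate.* Let $\ell\to\infty$, so that $\bar s\le b+o(1)$ by Lemma 4. Restrict $\zeta$ to a compact subset of $(0,\infty)$, and suppose $x\le\gamma K^{-3/4}$ with $\gamma$ small. By (A4), (A5) and Lemma 3,
$$a=(1+o(1))\frac{z^2}2,\quad \lambda_-=\frac13+o(1),\quad \Gamma\le\zeta^{-2}+O(\gamma)+o(1),\quad V\ge(1-o(1))K\nu .$$
Hence (C1) gives
$$\frac{d\Phi}{d\alpha}\le\frac{z_*^3}{4K\nu}\Big[\frac{\zeta^3(\zeta^{-2}+2p/3)^2}{1+2p}+O(\gamma)+o(1)\Big].$$
The fraction in brackets equals $\frac49(3\zeta-\zeta^3)$ for $\zeta^2\le3/2$, and $1/\zeta$ otherwise. In both cases it is at most $8/9$.

Choose the compact set large enough that, for small $\gamma$, (C2) gives $d\Phi/d\alpha\le\Lambda$ outside it. Then $d\Phi/d\alpha\le(1+O(\gamma)+o(1))\Lambda$ until $x$ reaches $\gamma K^{-3/4}$. It follows that
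$$\alpha^*\ge(1-O(\gamma)-o(1))\,\frac{\ell+\log\gamma}\Lambda .$$
Letting $\gamma\to0$ after the other limits proves the sharp lower bound.

### 2. Convergence after the plateau

We now construct schedules. Prescribing $\omega$ as a function of the state defines one through $\eta=\omega az/V$. For $x\le1/2$, (B2) and Lemma 3 give
$$\bar\mu\omega_+\lesssim\omega az.\tag{C3}$$
In each construction $z$ stays away from 0 and 1 at fixed $K$. By Lemma 1, $s$ stays away from 0, and hence so does $\mu$. The solutions therefore continue.

We also use *slow learning*, meaning $\eta=\eta_0/K$ with $\eta_0$ a small constant. On sets where $\bar\mu$ is bounded and $z$ stays away from 0 and 1, both $\omega$ and $\bar\mu\omega_+$ are then $O(\eta_0)$. By Lemma 1, Eq. (B1) differs by $O(\eta_0+1/K)$ from
$$\begin{gathered}\bar s'=b-\bar s,\qquad \bar\mu'=2(\bar s-\bar\mu),\\ x'=(1-x^2)\sqrt{\frac bz}\,\frac{\tilde\kappa'(r)}{\tilde\kappa'(z)},\qquad z'=2\,\frac{r\tilde\kappa'(r)-z\tilde\kappa'(z)}{\tilde\kappa'(z)+z\kappa''(z)}.\end{gathered}\tag{C4}$$
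By Grönwall's inequality, the solutions stay within $O(\eta_0+1/K)$ of each other for bounded $t$. Such an interval costs $\alpha=O(K)$.

**Lemma 5.** *Suppose $\bar\mu\le L$, $K^{-3/4}\le x\le1/2$ and $c_0x^{2/3}\le z\le1-c_0$, with $c_0>0$ fixed. Then the target error can be reached in a further time $O(K/x^2)$.*

*Proof.* Until $x=1/2$, take $\omega=(1-x^2)\Gamma$. Then $(\log x)'=\omega/2>0$, and $\bar\mu\le L$ by Lemma 4. There are two barriers for $z$.

- At $z=z_1$, with $z_1$ fixed close to 1, (A5) gives $\lambda\le-c(1-z_1)$ with $c>0$ independent of $z_1$. Meanwhile $\omega\lesssim1/a\lesssim(1-z_1)^{1/2}$. So $z'<0$ there.
- At $z=c_1x^{2/3}$, with $c_1\le c_0$ small, (A4) and (A5) give $\omega\gtrsim xz^{-3/2}=c_1^{-3/2}$ and $\lambda\ge-1-o(1)$. So $(\log(zx^{-2/3}))'\ge-3+\omega/2>0$ there.

Thus $c_1x^{2/3}\le z\le z_1$ throughout, and
$$\frac{d\log x}{d\alpha}=\frac{\omega^2az}{2V}\gtrsim\frac{r^2z}{aK}\gtrsim\frac{x^2}K .$$
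So $x=1/2$ is reached within the stated time, at a state in a compact set independent of $K$.

Now use slow learning. In (C4), $z'$ has the sign of $bx^2-z$ and $x$ increases. Hence $z$ stays in a compact subinterval of $(0,1)$, and $(\bar s,\bar\mu,x,z)\to(b,b,1,b)$ uniformly over the starting states. At that point the formula of Lemma 3 gives $\epsilon_g/K=o(1)$. A bounded interval of $t$ and a small enough $\eta_0$ therefore suffice. ∎

### 3. Upper bound

If $x_0\ge K^{-3/4}$, apply Lemma 5 directly. Otherwise run the following two stages, stopping as soon as $x=K^{-3/4}$. At that moment $z_*\le z\le z_0$, so Lemma 5 finishes in time $O(K^{5/2})$.

*Reducing the spread.* By (A5), $\lambda\le-c$ on $z_*\le z\le z_0$ for some $c>0$. Take $\omega=cz_*/z$ until $z=z_*$. Then $(\log z)'\le-c$, so $\int\omega\,dt\le1$ and $\log x$ falls by at most $1/2$. The time used is
$$\int\frac{V\,dt}{\omega az}\lesssim\frac K{z_*^3}\asymp K^{5/2}.$$

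*Holding the spread.* Choose $\omega$ so that $z'=0$. By (B1), (A5) and (C3), $\omega=2/3+o(1)$. Lemma 1 and (C3) give $\delta'=-(2+o(1))\delta+o(1)$.

Fix a small $\gamma>0$. After a bounded interval of $t$ we have $\delta\le\gamma^2$ from then on. This interval costs time $O(K^{5/2})$ and a bounded loss in $\log x$. Afterwards (A4) and Lemma 3 give $\Gamma\ge1-O(\gamma)$ and $V\le K\nu(1+O(\gamma))$, so
$$\frac{d\log x}{d\alpha}\ge(1-O(\gamma))\,\frac{z_*^3}{3K\nu}\Big(1-\frac13\Big)=(1-O(\gamma))\Lambda .$$
Therefore $\alpha^*\le(1+O(\gamma))\ell/\Lambda+O_\gamma(K^{5/2})$. This proves both the order of magnitude and the sharp upper bound. ∎

## Appendix D: Error-driven rules

### 1. Proof of Theorem 2

No symmetry is assumed here. Put $\tau_n=|PB_n|^2/T=1/K+e_n^2$, and suppose that all $\tau_n\le\tau$, with $\tau$ small. We show that
$$\frac{dX}{d\alpha}\le(1+O(\tau))\frac{b^3}{\nu K}\Big(\frac XK+\frac12\sum_ne_n^4\Big),\qquad \pi\epsilon_g\ge(1-O(\tau))K\nu.\tag{D1}$$

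*Completing the square.* Let the columns of $\tilde J$ be the $J_i$ with their $\bar B$ components removed. Let the columns of $Y$ be an orthonormal basis of $\mathrm{span}\{B_n-\bar B\}$. With $\tilde Q=\tilde J^{\mathsf T}\tilde J$ and $\tilde R=\tilde J^{\mathsf T}Y$, we have $X=\mathrm{tr}(\tilde R^{\mathsf T}\tilde Q^{-1}\tilde R)$.

The order parameter equations of (2) consist of the mean update and the extra term $\mathbb E[\psi\psi^{\mathsf T}(\Delta+\chi)^2]$ in $d\tilde Q/d\alpha$. Motion within the range of $P$ does not change $X$. Hence, with $\phi=\tilde R^{\mathsf T}\tilde Q^{-1}\psi$,
$$\frac{dX}{d\alpha}=\mathbb E\big[2(\Delta+\chi)\,\phi\cdot Y^{\mathsf T}(I-P)\xi-(\Delta+\chi)^2|\phi|^2\big].$$

Condition on $P\xi$, which determines $\phi$ and $f$. Put
$$\mathcal V=\mathrm{Var}(f_*\mid P\xi),\qquad G_n=\mathbb E[g'(y_n)\mid P\xi],\qquad G_0=\mathbb E[g'(y_n)\mid\bar B\cdot\xi],$$
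where $G_0$ does not depend on $n$. Gaussian integration by parts and $(I-P)\bar B=0$ give
$$\mathbb E[\Delta(I-P)\xi\mid P\xi]=(I-P)\sum_n(G_n-G_0)B_n .$$
Maximizing over $\phi$ pointwise,
$$\frac{dX}{d\alpha}\le T\sum_n\mathbb E\big[(G_n-G_0)^2/\mathcal V\big].\tag{D2}$$

*The denominator.* Given $P\xi$, the field $y_n$ has mean $\hat y_n=B_n\cdot P\xi$ and variance $T(1-\tau_n)$. The conditional correlations $\varrho_{nm}$ satisfy
$$\sum_{m\ne n}\varrho_{nm}^2\le\frac\tau{(1-\tau)^2},$$
because $\sum_m(B_m\cdot PB_n)^2\le T^2\tau_n$.

Expand each $g(y_n)$ in orthonormal Hermite polynomials of its standardized conditional fluctuation, with coefficients $\hat g_{nj}$. Dropping the nonnegative degree-one term and using diagonal dominance,
$$\mathcal V=\sum_{j\ge1}\sum_{n,m}\hat g_{nj}\hat g_{mj}\varrho_{nm}^j\ge(1-O(\tau))\sum_n\sum_{j\ge2}\hat g_{nj}^2 .$$
The inner sum is a smooth positive function of $(\hat y_n,\tau_n)$. It is even in $\hat y_n$ and equals $\nu$ at $(0,0)$. For $|\hat y_n|\ge1$ its term $j=2$ is $\gtrsim e^{-\hat y_n^2}$, by direct integration. So it is at least $\nu e^{-c(\tau+\hat y_n^2)}$ for some constant $c$.

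By the inequality of arithmetic and geometric means, after increasing $c$,
$$\mathcal V\ge K\nu\,e^{-Z},\qquad Z=c\Big(\tau+\frac1K\sum_n\hat y_n^2\Big).$$
Each $\hat y_n$ is Gaussian with variance at most $T\tau$, so convexity gives $\|e^Z-1\|=O(\tau)$. Since $\pi\epsilon_g\ge\mathbb E\mathcal V$, the second claim of (D1) follows.

*The numerator.* As $G_0$ is a conditional expectation of $G_n$,
$$T\,\mathbb E(G_n-G_0)^2=b\big[\kappa'(b\tau_n)-\kappa'(b/K)\big]=(1+O(\tau^2))\,b^3\Big(\frac{e_n^2}K+\frac{e_n^4}2\Big).$$
Moreover $G_n=w^{-1/2}e^{-\hat y_n^2/2w}$ with $w=1+T(1-\tau_n)$. This is a Lipschitz function of $(\hat y_n^2,\tau_n)$, and $G_0$ is its value at $((\bar B\cdot\xi)^2,1/K)$. The difference $\hat y_n-\bar B\cdot\xi$ is Gaussian with variance $Te_n^2$, so
$$\|(G_n-G_0)^2\|\lesssim e_n^2/K+e_n^4 .$$
Insert these estimates in (D2), and bound the contribution of $e^Z-1$ by the Cauchy–Schwarz inequality. This proves (D1).

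*Integration.* In general $\sum_ne_n^4\le X^2$, and we set $\Xi=X$. In a site-symmetric state $\sum_ne_n^4\le Xx^2$, and we set $\Xi=x^2$. In either case, while $\Xi\le\gamma$ for a small fixed $\gamma$, the error exceeds the target and
$$\frac{d\Xi}{d\alpha}\le(1+O(\gamma))\frac{b^3}{\nu K}\,\Xi\Big(\frac1K+\frac\Xi2\Big).\tag{D3}$$
Reaching $\Xi=\gamma$ therefore takes at least
$$(1-O(\gamma))\frac\nu{b^3}K^2\Big[\log\Big(1+\frac2{K\Xi_0}\Big)-\log\Big(1+\frac2{K\gamma}\Big)\Big].$$
The second term contributes $O(K/\gamma)$. This is negligible, since $K\log(1+2/(K\Xi_0))\to\infty$. Let $\gamma\to0$. ∎

### 2. Proof of Theorem 3

Fix a small $\gamma>0$, and begin with slow learning. At $x=0$, Eq. (C4) gives $x'=0$ and $\delta'=-2\delta$, and $z$ stays in $(0,z_0]$. Also $(\log x)'\ge-\omega/2=-O(\eta_0)$. Choosing first the duration in $t$ and then $\eta_0$, we reach
$$\delta\le\gamma^4,\qquad(1-\gamma)x_0\le x<\gamma$$
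in time $O_\gamma(K)$.

Now scale all $w_i$ by a common factor so that $z=bx^2$, keeping $m$ fixed. Since $J_i=v_i/\sqrt{1-A}$, this is a rescaling of the permitted form. It leaves $x$ unchanged.

Continue with $\omega=(1-x^2)\Gamma$ until $x=\gamma$. Consider the period during which $\bar s/b$, $\bar\mu/b$ and $z/(bx^2)$ all lie in $[1/2,2]$. By (A4) and Lemma 1,
$$r\asymp z\asymp x^2,\qquad \beta/r\asymp A,\qquad a\asymp zA,\qquad \omega\asymp1/z,\qquad \lambda=O(1).$$
Thus $(\log x)'=\omega/2\asymp x^{-2}$, and the period lasts $t=O(\gamma^2)$. By Lemma 1, (B1) and (C3), the derivatives $\bar s'$, $\bar\mu'$ and
$$(\log(z/x^2))'=2\lambda-kz\omega-\mu\omega_+$$
are all $O(1)$. The three ratios therefore remain $1+O(\gamma^2)$, and the period extends until $x=\gamma$.

It follows that $\delta=O(\gamma^2)$, and Lemma 3 gives $V=K\nu(1+O(\gamma))$. Using (A4),
$$\frac{d\log x}{d\alpha}=\frac{\omega^2az}{2V}=(1+O(\gamma))\frac{b^2(2s+k'r)^2}{4(2\mu+k'z)K\nu}=(1+O(\gamma))\frac{b^3}{2\nu K}\Big(\frac1K+\frac{x^2}2\Big).$$
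This is equality in (D3), up to a factor $1+O(\gamma)$. So $x=\gamma$ is reached within time
$$(1+O(\gamma))\frac\nu{b^3}K^2\log\Big(1+\frac2{Kx_0^2}\Big).$$
Lemma 5 then finishes in time $O_\gamma(K)$. As above, the terms $O_\gamma(K)$ are negligible. Letting $\gamma\to0$ gives the upper bound, and Theorem 2 gives the matching lower bound. ∎

## References

[1] D. Saad and S. A. Solla, Phys. Rev. E **52**, 4225 (1995).

[2] S. Amari, Neural Comput. **10**, 251 (1998).

[3] M. Rattray and D. Saad, *Analysis of natural gradient descent for multilayer neural networks*, arXiv:cond-mat/9901212.

[4] M. Rattray, D. Saad and S. Amari, Phys. Rev. Lett. **81**, 5461 (1998).

[5] D. Saad and M. Rattray, Phys. Rev. Lett. **79**, 2578 (1997).

[6] A. H. L. West and D. Saad, Phys. Rev. E **56**, 3426 (1997).

[7] M. Inoue, H. Park and M. Okada, arXiv:cond-mat/0212006.

[8] F. Mignacco and F. Mori, arXiv:2507.07907.

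[9] K. Oko, Y. Song, T. Suzuki and D. Wu, arXiv:2406.11828; Y. Ren and J. D. Lee, arXiv:2410.09678; Y. Ren, E. Nichani, D. Wu and J. D. Lee, arXiv:2504.19983.

[10] S. Zhou, J. Barbier and S. Goldt, arXiv:2610.23779.

[11] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborová, arXiv:1806.05451.

[12] O. Kinouchi and N. Caticha, J. Phys. A **25**, 6243 (1992).

[13] R. Vicente and N. Caticha, J. Phys. A **30**, L599 (1997).
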